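# The Best Possible Locality Gap for Reconciliation k-Median

Claude

*Autonomous unpublished manuscript*

## Abstract

Swap local search on the cost function of the reconciliation k-Median has an unbounded locality gap. We determine how much a different acceptance rule can help. We allow every terminating rule that swaps at most $p<k$ facilities and sees only the current solution, the proposed solution and the clients. This covers non-oblivious local search with any potential function of the solution and the clients. Facilities need not be clients, and running time is not restricted.

For $n$ clients and reconciliation weight $\lambda>0$, the best locality gap lies between $G-1$ and $G+5$, where

$$G=\bigl(k(k-p)+r(p-r)\bigr)\max\{1/k,\ \lambda/n\},\qquad r=k\bmod p .$$

In particular, every such rule has gap at least $k-p-1$, however small $\lambda$ is. For $k\to\infty$ and $p=o(k)$ we find the leading constant in every normed space. If $n\ge\lambda k$, the best gap is asymptotically $k/2$ on the line and $2k/\pi$ in the Euclidean plane. In contrast, the known reduction to exact uncapacitated k-facility location, followed by one $p$-swap search per facility, has worst-case ratio exactly $3+2/p$.

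## Zusammenfassung

Wir bestimmen bis auf eine additive Konstante die kleinste Lokalitätslücke, die eine lokale Suche mit $p<k$ gleichzeitigen Vertauschungen für den reconciliation k-Median erreichen kann. Zugelassen ist jede terminierende Regel, die nur die aktuelle Lösung, die vorgeschlagene Lösung und die Kunden sieht. Standorte müssen dabei keine Kunden sein. Die Lücke liegt zwischen $G-1$ und $G+5$. In normierten Räumen bestimmen wir für $p=o(k)$ die führende Konstante. Die Reduktion auf Exact-k-UFL mit einer lokalen Suche je Standort hat dagegen genau die Güte $3+2/p$.

## 1 Introduction

Local search is a standard method for clustering. It keeps $k$ open facilities and exchanges a few of them as long as the solution improves. Its locality gap is the worst ratio between a solution at which it can stop and an optimal one.

The reconciliation k-Median (Rec.-k-Median) charges for the distance of each client to its nearest open facility, and also for the distances between the open facilities. One may think of a committee that should be close to its voters and able to agree internally. Local search then becomes the reform of a committee by replacing a few members at a time.

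The thesis [Src] presents two contrasting facts about this problem. Local search on the true cost can stop arbitrarily far from the optimum, even with multi-swaps. Yet a reduction to $|F|$ instances of exact uncapacitated k-facility location (Exact-k-UFL), each solved by single swaps, gives a 14-approximation.

The second algorithm differs from the first in two ways: it optimizes a surrogate cost, and it runs once for every facility. It is natural to hope that a single well-chosen surrogate would suffice. We show that none does, and we compute what the best one achieves.

### 1.1 Related Work

Ordozgoiti and Gionis [OG19] introduced Rec.-k-Median and stated a bound of $\lambda k+5$ for single swaps. Theorems 15 and 16 of [Src] refute this bound by an example with $\lambda>2/(k-1)$. That example concerns only the search on the true cost. The reduction to Exact-k-UFL is due to Spoerhase and Khodamoradi and is published in [SKR+23]. In [Src] it yields the factors 14 (local search) and 6.5 (LP rounding, in expectation).

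For the k-Median, Arya et al. [AGK+04] showed that $p$-swaps have locality gap exactly $3+2/p$. Opening costs were treated by Devanur et al. [DGK+05] and Zhang [Zha07]. Our upper bounds use the nearest-facility map and the reassignment argument of Gupta and Tangwongsan [GT08]. Ahmadian, Friggstad and Swamy [AFS13] obtained $3+\varepsilon$ by local search for mobile facility location. As in Chapter 5, their facility costs are distances in the same metric as the service costs.

Searching on a potential instead of the cost is called non-oblivious [Ali94, KMSV98]. Filmus and Ward [FW14] used it for submodular maximization. Cohen-Addad et al. [CGH+22] used it to reach $2.836+\varepsilon$ for the k-Median, and proved a lower bound of 2 for their two-parameter family of potentials. We know of no earlier lower bound for non-oblivious search on Rec.-k-Median. Our adversary deletes facilities that the algorithm is not looking at, in the spirit of the lower bounds for priority algorithms [BNR03].

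Other methods give better ratios for the k-Median, namely $2+\varepsilon$ [CGL+25, BGH+26] and, in a recent preprint, $1+2/e+\varepsilon$ [Ope26]. Our subject is local search, and we make no claim about the best polynomial-time ratio.

### 1.2 Our Results

Firstly, we consider all terminating $p$-swap rules, $p<k$, that see only the two solutions being compared and the clients. Their best locality gap lies in $[G-1,G+5]$ for all $k,p,\lambda,n$ (Theorems 5 and 12). Thus, for $\lambda<1-7/k$, no single-swap rule attains the bound $\lambda k+5$ of [OG19]. The lower bound survives if the search carries any fixed number of auxiliary facilities (Corollary 6). It uses facilities that are not clients and does not apply to $F=C$.

Secondly, we fix a normed space $V\neq\{0\}$ and let $k\to\infty$ with $p=o(k)$. The best gap is then

$$\bigl(I(V)/2+o(1)\bigr)\max\{k,\ \lambda k^2/n\},$$

where $I(V)$ is the supremum of the mean distance of a point set in the unit ball (Theorems 7 and 13). One explicit single-swap potential achieves this in all normed spaces.

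Finally, the reduction followed by $p$-swap search has worst-case ratio exactly $3+2/p$ (Theorem 14). So the factor 14 of [Src] can be lowered to 5 and no further. The bound $3+2/p$ for Exact-k-UFL proposed in [Src] as future work would only have given $6+4/p$.

## 2 Definitions

Distinct points may share a location. We write $d(x,A)=\min_{a\in A}d(x,a)$.

**Definition 1 (Rec.-k-Median and Exact-k-UFL).** An instance $(F,C,d,k,\lambda)$ of Rec.-k-Median consists of finite sets $F$ and $C$ in a metric space, with $n=|C|\ge1$, $2\le k\le|F|$ and $\lambda>0$. A solution is a set $S\subseteq F$ of size $k$. Its cost is $\mathrm{cost}(S)=\mathrm{cost}_s(S)+\mathrm{cost}_{RC}(S)$, where

$$\mathrm{cost}_s(S)=\sum_{j\in C}d(j,S),\qquad \mathrm{cost}_{RC}(S)=\lambda\sum_{\{i,i'\}\subseteq S}d(i,i').$$

In Exact-k-UFL, the second term is replaced by $f(S)=\sum_{i\in S}f(i)$ for given opening costs $f\ge0$.

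**Definition 2 ($p$-Swap Rule).** Fix $k,\lambda,n$ and $1\le p<k$. A solution $S'$ is a neighbour of $S$ if $1\le|S'\setminus S|\le p$. A $p$-swap rule accepts or rejects each move from a solution $S$ to a neighbour $S'$, subject to two conditions:

1. The decision is a function of $S$, $S'$, $C$ and the distances within $S\cup S'\cup C$. It may use the names of these points and need not be efficiently computable.
2. In no instance do the accepted moves form a directed cycle.

A solution is a local optimum if no move from it is accepted.

A *potential* $\Phi$ is a function of $S$, $C$ and the distances within $S\cup C$. It defines the rule that accepts exactly when $\Phi(S')<\Phi(S)$. The direct search of [Src] is the case $\Phi=\mathrm{cost}$.

**Definition 3 (Best Locality Gap).** The locality gap of a rule is the supremum of $\mathrm{cost}(S)/\mathrm{cost}(O)$ over all instances with the given $k,\lambda,n$, all local optima $S$ and all global optima $O$. Here $0/0=1$ and $x/0=\infty$ for $x>0$. Let $\Gamma$ be the infimum of the locality gap over all $p$-swap rules. Define $\Gamma_V$ in the same way for instances in a real normed space $V\neq\{0\}$. There, a rule may also read the coordinates of the points it sees.

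Let $T(k,p)$ be the least number of pairs that are separated when a $k$-set is partitioned into blocks of size at most $p$. By convexity, the minimum is attained by $\lfloor k/p\rfloor$ blocks of size $p$ and, if $r=k\bmod p$ is positive, one block of size $r$. We call such a partition *full*. Every full partition $\mathcal X$ satisfies

$$\sum_{X\in\mathcal X}|X|(k-|X|)=2T(k,p)=k(k-p)+r(p-r).$$

We further set

$$\mu=\min\{n,\lambda k\},\qquad G=\frac{2\lambda T(k,p)}{\mu},\qquad K=\frac{\lambda k^2}{\mu},$$

$$I(V)=\sup\Bigl\{\frac1{\ell^2}\sum_{a,b=1}^{\ell}\|x_a-x_b\| \;:\; \ell\ge1,\ x_a\in V,\ \|x_a\|\le1\Bigr\}.$$

Note that $G\ge k-p$, $K\ge k$ and $1\le I(V)\le2$.

## 3 Lower Bounds for Every Rule

A fixed bad solution will not serve against all rules, since a rule can be designed to leave it. We therefore give a family of bad solutions and let the rule determine the member at which it gets stuck.

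**Lemma 4.** Let $\mathcal B$ be a nonempty family of solutions of an instance $(U,C,d,k,\lambda)$, and let $\alpha,\beta>0$. Suppose that every $S\in\mathcal B$ has $\mathrm{cost}(S)\ge\alpha$ and comes with a solution $O_S$ such that

1. $\mathrm{cost}(O_S)\le\beta$, and
2. every neighbour of $S$ contained in $S\cup O_S$ belongs to $\mathcal B$.

Then every $p$-swap rule has locality gap at least $\alpha/\beta$, already on a subinstance with at most $2k$ facilities.

*Proof.* The accepted moves of the instance with facility set $U$ form a finite acyclic digraph. Its subgraph induced by $\mathcal B$ has a sink $S$. Consider the subinstance with facility set $F=S\cup O_S$ and the same clients. By the first condition of Definition 2, deleting the other facilities changes no decision. All neighbours of $S$ in the subinstance lie in $\mathcal B$, so none is accepted. Hence $S$ is a local optimum of cost at least $\alpha$, while the optimum costs at most $\beta$. ∎

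The instances below contain points that share a location. These can be separated by an arbitrarily small amount before Lemma 4 is applied, which changes $\alpha$ and $\beta$ arbitrarily little. The lower bounds therefore do not depend on zero distances.

### 3.1 General Metrics

**Theorem 5.** For all $1\le p<k$, $\lambda>0$ and $n\ge1$, we have $\Gamma\ge G-1$. If $n\le\lambda k$, then $\Gamma\ge G+1$.

*Proof.* Take a star with $k+1$ edges of length 1. Place all $n$ clients at the centre and a *group* of $k$ facilities at each leaf. If $n>\lambda k$, place one further facility $c$ at the centre.

Let $\mathcal B$ consist of the solutions with at most $p$ facilities from each group. This family is nonempty. Every $S\in\mathcal B$ misses some group $Z$ entirely. A neighbour of $S$ whose new facilities come from $Z\cup\{c\}$ has at most $p$ facilities in $Z$ and gains none in any other group. It therefore lies in $\mathcal B$, and every solution $O_S\subseteq Z\cup\{c\}$ meets the second condition of Lemma 4.

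Write $T=T(k,p)$. We distinguish two cases.

1. *$n\le\lambda k$.* Take $O_S=Z$, which costs $n=\mu$. In $S$, at least $T$ pairs are at distance 2, and every client pays 1. Hence $\mathrm{cost}(S)\ge2\lambda T+n$, and the ratio is at least $G+1$.

2. *$n>\lambda k$.* Let $O_S$ consist of $c$ and $k-1$ members of $Z$. It costs $\lambda(k-1)$. If $c\notin S$, then $\mathrm{cost}(S)\ge2\lambda T$. If $c\in S$, then
$$\mathrm{cost}(S)\ge\lambda(k-1)+2\lambda T(k-1,p)\ge2\lambda T-\lambda(k-1).$$
Here we used $T\le T(k-1,p)+k-1$, which follows by adding a singleton block. The ratio is at least $2T/(k-1)-1\ge2T/k-1=G-1$. ∎

The reduction to Exact-k-UFL measures all facilities against one facility $m$, which need not be open. One might try to merge its $|F|$ runs into one by storing $m$ in the state and allowing it to be swapped too. This fails as well.

**Corollary 6.** Fix $w\ge0$. Let a state consist of a solution $S$ and a list of at most $w$ auxiliary facilities. A move may lead to any state that contains at most $p$ facilities absent from the current one. Suppose that decisions depend only on the two states, the clients and the distances among these points, and that accepted moves never form a cycle. Then the locality gap, measured by $\mathrm{cost}(S)$ at states without an accepted move, is at least $G-1$.

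*Proof.* Use the star above with $k+w+1$ groups. Let $\mathcal B$ be the set of states that contain at most $p$ facilities from each group, and take a sink of $\mathcal B$. This state misses a group $Z$. Define $O_S$ as in Theorem 5, and delete all facilities that are neither in the state nor in $O_S$. Every remaining move from the state leads into $\mathcal B$ and is rejected. The cost estimates are unchanged. ∎

### 3.2 Normed Spaces

A general normed space need not contain the star. We use a fixed number of groups instead and force the search to stay almost evenly spread over them.

**Theorem 7.** For every normed space $V\neq\{0\}$ and $\varepsilon\in(0,1)$ there is an integer $\ell$ such that, for all $\lambda,n$ and $k>\ell^2p$,

$$\Gamma_V\ \ge\ \frac{I(V)-\varepsilon}{2}\Bigl(1-\frac{\ell^2p}{k}\Bigr)^2K .$$

*Proof.* Choose $x_1,\dots,x_\ell$ in the unit ball with $\sum_{a,b}\|x_a-x_b\|\ge(I(V)-\varepsilon)\ell^2$. Place a group of $k$ facilities at each $x_a$. Place all clients and one facility $c$ at the origin. Let $\mathcal B$ consist of the solutions with at most $k/\ell+p$ facilities from each group. It is nonempty because $\lceil k/\ell\rceil\le k/\ell+p$.

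Every $S\in\mathcal B$ has at most $k/\ell$ facilities in some group $Z$. Hence all neighbours of $S$ whose new facilities come from $Z\cup\{c\}$ lie in $\mathcal B$. The solution $Z$ costs at most $n$. The solution consisting of $c$ and $k-1$ members of $Z$ costs at most $\lambda(k-1)$. Let $O_S$ be the cheaper one, so that $\mathrm{cost}(O_S)\le\mu$.

On the other hand, $S$ contains at least

$$k-1-(\ell-1)(k/\ell+p)\ \ge\ k/\ell-\ell p$$

facilities from every group. Therefore

$$\mathrm{cost}(S)\ge\frac\lambda2\Bigl(\frac k\ell-\ell p\Bigr)^2\sum_{a,b}\|x_a-x_b\|\ge\frac\lambda2\,(k-\ell^2p)^2\,(I(V)-\varepsilon).$$

Lemma 4 gives the claim. ∎

## 4 Matching Local Search Algorithms

Our potentials use the mean distance to the clients,

$$D(x)=\frac1n\sum_{j\in C}d(x,j).$$

The triangle inequality gives $d(x,y)\le D(x)+D(y)$ and $D(x)\le D(y)+d(x,y)$.

For the rest of the paper, $S$ is a solution, $O$ is a global optimum and $m\in O$. We need the following notation.

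1. $S_j=d(j,S)$ and $O_j=d(j,O)$ are the service costs of client $j$. They are attained at $\phi_S(j)\in S$ and $\phi_O(j)\in O$. For $X\subseteq S$, let $N_S(X)=\{j:\phi_S(j)\in X\}$.
2. $\rho(i)=d(i,m)$ and $\rho(A)=\sum_{i\in A}\rho(i)$.
3. $\eta(o)$ is a nearest facility of $S$ to $o\in O$, with $\eta(o)=o$ if $o\in S$. For $b\in S$, let $P_b=\eta^{-1}(b)$. We call $b$ *bad* if $P_b\ne\emptyset$ and *good* otherwise. Good facilities are not in $O$, and $P_b\cap S\subseteq\{b\}$.
4. There are $\sum_{b\text{ bad}}(|P_b|-1)$ good facilities. We partition them into sets $A_b$ with $|A_b|=|P_b|-1$, one for each bad $b$.
5. Let $s\ge1$ be an integer and let $b$ be bad. If $b\in O$, put $Q_b=\{b\}$. Otherwise let $Q_b$ consist of the $\min\{s,|P_b|\}$ members of $P_b$ with the largest values of $\rho$. We call $b$ *$s$-replaceable* if $d(o,Q_b)\le d(o,b)$ for all $o\in P_b$.
6. A solution $S'$ is *safe* (for $s$) if every bad $b\notin S'$ is $s$-replaceable and has $Q_b\subseteq S'$.

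A bad facility that is not replaceable will never be closed in our analysis. The next lemma shows that it is close to $m$, so we can afford to keep it.

**Lemma 8.** If a bad facility $b$ is not $s$-replaceable, then $b\notin O$, $|P_b|\ge s+1$ and $\rho(b)\le\frac{3}{s+1}\rho(P_b)$.

*Proof.* A facility $b\in O$ is replaceable by definition, so $b\notin O$. There is a $v\in P_b$ with $d(v,b)<d(v,Q_b)$. Thus $v\notin Q_b$, which forces $|Q_b|=s$ and $|P_b|\ge s+1$. Let $u$ minimize $\rho$ on $Q_b$. Then

$$\rho(b)\le\rho(v)+d(v,b)\le\rho(v)+d(v,u)\le2\rho(v)+\rho(u).$$

Among the $s+1$ values of $\rho$ on $Q_b\cup\{v\}$, the smallest is $\rho(v)$ and the second smallest is $\rho(u)$. Hence $\rho(v)\le\rho(P_b)/(s+1)$ and $\rho(v)+\rho(u)\le2\rho(P_b)/(s+1)$. Adding these gives the claim. ∎

**Lemma 9.** Let $S'$ be safe and $j\in C$. The change $d(j,S')-S_j$ is always at most $2O_j$. It is at most $0$ if $\phi_S(j)\in S'$, and at most $O_j-S_j$ if $\phi_O(j)\in S'$.

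*Proof.* The last two claims are immediate. For the first, let $o=\phi_O(j)$. Safety gives $d(o,S')\le d(o,\eta(o))$. Moreover, $d(o,\eta(o))\le d(o,\phi_S(j))\le O_j+S_j$. Hence $d(j,S')\le2O_j+S_j$. ∎

**Lemma 10.** If $m$ is chosen uniformly from $O$, then

$$\mathbb E\bigl[\lambda(k-1)\rho(O)\bigr]\le2\,\mathrm{cost}_{RC}(O)\qquad\text{and}\qquad\mathbb E[D(m)]\le\frac{\mathrm{cost}(O)}{\mu}.$$

*Proof.* The first expectation equals $\frac{k-1}{k}\cdot2\,\mathrm{cost}_{RC}(O)$. For the second, note that $\sum_{m\in O}d(o,m)\le\mathrm{cost}_{RC}(O)/\lambda$ for every $o\in O$. Since $d(j,m)\le O_j+d(\phi_O(j),m)$, we get

$$\mathbb E[D(m)]\le\frac{\mathrm{cost}_s(O)}n+\frac{\mathrm{cost}_{RC}(O)}{\lambda k}\le\frac{\mathrm{cost}(O)}\mu .\qquad∎$$

In Section 4.1 the potential dictates which facilities leave together. The next lemma provides test swaps that work for any such grouping.

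**Lemma 11.** There are injective maps $\pi_1,\pi_2:S\to S\cup O$ such that, for $t\in\{1,2\}$ and $X\subseteq S$, the set $S^{t,X}=(S\setminus X)\cup\pi_t(X)$ is a solution. With $\Delta^{t,X}=\mathrm{cost}_s(S^{t,X})-\mathrm{cost}_s(S)$, the following hold:

(a) $\Delta^{t,X}\le2\sum_{j\in N_S(X)}O_j$.

(b) $\sum_{t}\sum_{X\in\mathcal X}\Delta^{t,X}\le5\,\mathrm{cost}_s(O)-\mathrm{cost}_s(S)$ for every partition $\mathcal X$ of $S$.

(c) $\sum_{t}\sum_{i\in S}\rho(\pi_t(i))\le5\rho(O)$.

*Proof.* Take $s=1$. We define the maps on $\{b\}\cup A_b$ for each bad $b$.

1. If $b$ is 1-replaceable and $Q_b=\{u\}$, both maps send $b$ to $u$ and send $A_b$ bijectively onto $P_b\setminus\{u\}$.
2. Otherwise Lemma 8 gives two distinct $u_1,u_2\in P_b$. The map $\pi_t$ fixes $b$ and sends $A_b$ bijectively onto $P_b\setminus\{u_t\}$.

The sets $\{b\}\cup P_b$ are pairwise disjoint, so both maps are injective. Each $i\in S$ is either fixed or sent into $O\setminus S$. Hence $S^{t,X}$ has $k$ elements. It is safe by construction, and (a) follows from Lemma 9.

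For (b), fix a client $j$. Every $o\in O$ lies in the image of $\pi_1$ or $\pi_2$. So there is a pair $(t,X)$ with $X\in\mathcal X$ and $\phi_O(j)\in S^{t,X}$, and in this pair $j$ contributes at most $O_j-S_j$. At most two of the other pairs have $\phi_S(j)\in X$, and in each of them $j$ contributes at most $2O_j$. In all remaining pairs it contributes at most $0$. The total is at most $5O_j-S_j$.

For (c), the set $\{b\}\cup A_b$ contributes $2\rho(P_b)$ in the first case. In the second case it contributes at most $2\rho(P_b)+2\rho(b)\le5\rho(P_b)$, by Lemma 8. ∎

### 4.1 General Metrics

For a block $X$ of facilities, define

$$h(X)=\lambda\sum_{\{i,i'\}\subseteq X}d(i,i')+\lambda(k-|X|)\sum_{i\in X}D(i).$$

Let $H(S)$ be the minimum of $\sum_{X\in\mathcal X}h(X)$ over all full partitions $\mathcal X$ of $S$. Our potential is

$$\Phi(S)=2\,\mathrm{cost}_s(S)+H(S).$$

It counts distances inside a block exactly and routes distances between blocks through the clients. For $p=1$ it is simply $2\,\mathrm{cost}_s(S)+\lambda(k-1)\sum_{i\in S}D(i)$. For general $p$ we do not claim that it can be evaluated in polynomial time.

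**Theorem 12.** The $p$-swap rule defined by $\Phi$ has locality gap at most $G+5$. Consequently, $G-1\le\Gamma\le G+5$ for all $1\le p<k$, $\lambda>0$ and $n\ge1$.

*Proof.* Let $S$ be a local optimum, and let $\mathcal X$ attain $H(S)$. A facility $i$ in a block $X$ belongs to $k-|X|$ separated pairs, and $d(i,i')\le D(i)+D(i')$. Hence

$$\mathrm{cost}_{RC}(S)\le H(S).\tag{1}$$

Next, $d(i,i')\le\rho(i)+\rho(i')$ and $D(i)\le D(m)+\rho(i)$ give, for every block $Y$,

$$h(Y)\le\lambda|Y|(k-|Y|)D(m)+\lambda(k-1)\rho(Y).\tag{2}$$

Let $X\in\mathcal X$ and $t\in\{1,2\}$. Since $|X|\le p$, the solution $S^{t,X}$ equals $S$ or is a neighbour of $S$. Replacing $X$ by $\pi_t(X)$ turns $\mathcal X$ into a full partition of $S^{t,X}$. Therefore

$$0\le\Phi(S^{t,X})-\Phi(S)\le2\Delta^{t,X}+h(\pi_t(X))-h(X).$$

We sum over $t$ and $X$ and divide by 2. By (2) and Lemma 11(b),(c),

$$\mathrm{cost}_s(S)+H(S)\le5\,\mathrm{cost}_s(O)+2\lambda T(k,p)\,D(m)+\tfrac52\lambda(k-1)\rho(O).$$

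The left side does not depend on $m$, and by (1) it is at least $\mathrm{cost}(S)$. Averaging over $m\in O$ with Lemma 10 yields

$$\mathrm{cost}(S)\le5\,\mathrm{cost}_s(O)+G\,\mathrm{cost}(O)+5\,\mathrm{cost}_{RC}(O)=(G+5)\,\mathrm{cost}(O).$$

The lower bound is Theorem 5. ∎

### 4.2 Normed Spaces

Put $L=\lambda(k-1)$ and $\theta=\sqrt K$. We use the potential

$$\Psi(S)=\theta\,\mathrm{cost}_s(S)+L\sum_{i\in S}D(i),$$

which does not depend on the space.

**Theorem 13.** In every normed space $V\ne\{0\}$, single-swap search on $\Psi$ has locality gap at most $\frac12I(V)K+7\sqrt K+5$. Consequently, for fixed $V$, $k\to\infty$ and $p=o(k)$,

$$\Gamma_V=\bigl(I(V)/2+o(1)\bigr)K,$$

uniformly in $\lambda$ and $n$.

*Proof.* Let $S$ be a local optimum and $R=D(m)$. For $i\in S$ and $t\in\{1,2\}$, local optimality gives $L\,(D(i)-D(\pi_t(i)))\le\theta\Delta^{t,\{i\}}$. Since $D(\pi_t(i))\le R+\rho(\pi_t(i))$, we obtain

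$$L\,(D(i)-R)\le L\rho(\pi_t(i))+\theta\Delta^{t,\{i\}}.\tag{3}$$

We use (3) in two ways. First, sum it over $i$ and $t$, and use $D(i)\ge0$ and Lemma 11(b),(c). This gives

$$\mathrm{cost}_s(S)\le5\,\mathrm{cost}_s(O)+\frac{2LkR+5L\rho(O)}{\theta}.\tag{4}$$

Second, bound $\Delta^{t,\{i\}}$ in (3) by Lemma 11(a). The right side is then nonnegative, so it also bounds $Le_i$, where $e_i=\max\{0,D(i)-R\}$. Summing over $i$ and averaging over $t$ gives

$$L\sum_{i\in S}e_i\le\tfrac52L\rho(O)+2\theta\,\mathrm{cost}_s(O).\tag{5}$$

Let $z$ be the centroid of the clients. Convexity of the norm gives $\|i-z\|\le D(i)$. Thus every $i\in S$ can be moved by at most $e_i$ into the ball of radius $R$ around $z$. By the definition of $I(V)$, the pairwise distances of the moved points sum to at most $I(V)k^2R/2$. Hence

$$\mathrm{cost}_{RC}(S)\le\tfrac12I(V)\lambda k^2R+L\sum_{i\in S}e_i.\tag{6}$$

Combining (4), (5) and (6) yields

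$$\mathrm{cost}(S)\le\Bigl(\frac{I(V)}2+\frac2\theta\Bigr)\lambda k^2R+(5+2\theta)\,\mathrm{cost}_s(O)+\Bigl(\frac52+\frac5\theta\Bigr)L\rho(O).$$

We average over $m$ with Lemma 10. Since $\theta^2=K\ge2$, both $2\theta$ and $10/\theta$ are at most $5\theta$. This proves the first claim.

Single-swap search is a $p$-swap rule for every $p$, and $K\ge k\to\infty$. The second claim now follows from Theorem 7. ∎

The constant $I(V)$ is easy to evaluate in the usual spaces.

- On the line, each point of $[-1,1]$ separates at most $\ell^2/2$ ordered pairs. Hence $I=1$, attained by $\pm1$.
- In a Euclidean space of finite dimension at least 2, the uniform distribution on the sphere maximizes the mean distance over all distributions on the ball [Bjö56]. This gives $4/\pi$ in the plane and $4/3$ in three dimensions.
- In $\ell_2$, the mean squared distance is at most 2, and orthonormal vectors show that $I=\sqrt2$.

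For $n\ge\lambda k$ and $p=o(k)$, the best locality gap is therefore asymptotic to the following values.

| Line | Euclidean $\mathbb R^2$ | Euclidean $\mathbb R^3$ | $\ell_2$ | All metrics |
|---|---|---|---|---|
| $k/2$ | $2k/\pi$ | $2k/3$ | $k/\sqrt2$ | $k$ |

## 5 Local Search after the Reduction to Exact-k-UFL

We return to the algorithm of [Src], now with $p$-swaps. For every $m\in F$, it computes a $p$-swap local optimum of the Exact-k-UFL instance with opening costs $f_m(i)=\lambda(k-1)d(i,m)$. It returns the best of these $|F|$ solutions. This algorithm is not a rule in the sense of Definition 2, because it consults $m$ and tries every choice of $m$.

**Theorem 14.** For every fixed $p\ge1$, the worst-case ratio of this algorithm, over all instances and all choices of the local optima, is exactly $3+2/p$.

*Proof.* *Upper bound.* By Lemma 10, some $m\in O$ has $f(O)\le2\,\mathrm{cost}_{RC}(O)$, where $f=f_m=\lambda(k-1)\rho$. Let $S$ be the local optimum found for this $m$. The inequality $d(i,i')\le\rho(i)+\rho(i')$ gives $\mathrm{cost}_{RC}(S)\le f(S)$.

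We use the notation of Chapter 4 with $s=p$ and choose weighted test swaps for each bad $b$.

1. Let $b$ be $p$-replaceable. One swap replaces $b$ and $|Q_b|-1$ members of $A_b$ by $Q_b$. If $b\in O$, this swap changes nothing, and we count $b$ as both leaving and entering. The other members of $A_b$ are matched with $P_b\setminus Q_b$, and each matched pair forms a single swap. All these swaps have weight 1.
2. Let $b$ not be $p$-replaceable. Every pair in $A_b\times P_b$ forms a single swap of weight $1/|A_b|$. By Lemma 8, $|A_b|\ge p$.

Each test swap exchanges at most $p$ facilities and produces a safe solution. Every $o\in O$ enters with total weight 1. The non-replaceable bad facilities never leave, and every other $i\in S$ leaves with total weight between 1 and $1+1/p$.

By Lemma 9, the weighted change of the service cost of a client $j$ is at most $O_j-S_j+2(1+1/p)O_j$. By Lemma 8, the weighted change of the opening cost is at most

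$$f(O)-f(S)+\sum_{b\text{ bad, not replaceable}}f(b)\ \le\ \Bigl(1+\frac3{p+1}\Bigr)f(O)-f(S).$$

No test swap improves $S$, so

$$\mathrm{cost}(S)\le\mathrm{cost}_s(S)+f(S)\le\Bigl(3+\frac2p\Bigr)\mathrm{cost}_s(O)+\Bigl(2+\frac6{p+1}\Bigr)\mathrm{cost}_{RC}(O).$$

Finally, $2+\frac6{p+1}\le3+\frac2p$ is equivalent to $(p-1)(p-2)\ge0$, which holds for every integer $p$.

*Lower bound.* By [AGK+04], for every $\varepsilon>0$ there is a k-Median instance with a $p$-swap local optimum $S$ and a solution $O$ such that $\mathrm{cost}_s(S)>(3+2/p-\varepsilon)\,\mathrm{cost}_s(O)$.

We regard clients and facilities as distinct points and add a small constant to every distance between distinct points. This shifts all service costs equally and makes all these distances positive. We then replace each client by $M$ copies and add one client at the location of each member of $S$. Every neighbour of $S$ now has a strictly larger service cost than $S$.

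If the constant is small and $M$ is large, the ratio of the service costs still exceeds $3+2/p-\varepsilon$. For sufficiently small $\lambda>0$, the solution $S$ is a local optimum of all $|F|$ Exact-k-UFL instances, and $\mathrm{cost}(S)/\mathrm{cost}(O)$ also exceeds $3+2/p-\varepsilon$. ∎

## 6 Conclusion

The failure of direct local search for Rec.-k-Median cannot be repaired by a better potential. Every terminating rule that sees only the solutions it compares and the clients has locality gap at least $G-1$, and an explicit potential achieves $G+5$. For $p=o(k)$, the mean-distance constant $I(V)$ determines the corresponding asymptotics in each normed space. Trying every facility as the point $m$ of the reduction avoids this barrier and gives exactly $3+2/p$.

We leave three questions for future work. The first is the exact value of $\Gamma$ within $[G-1,G+5]$. The second is the value of $\Gamma_V$ when $p$ is a constant fraction of $k$. The third concerns $F=C$, where a rule that sees all clients sees the whole instance. A lower bound there would need a more restrictive model.
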